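# Short Proofs for Reductions to Importance Weighted Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beygelzimer, Dani, Hayes, Langford and Zadrozny bound the error of weighted one-against-all classification by finding the most damaging pattern of binary mistakes. This note derives their bound, with the same constants, from one inequality between fractions. It also gives short counting proofs for their two weighted all pairs reductions.

## 1 Introduction

### 1.1 Motivation

Beygelzimer et al. [1] study how the loss of binary classifiers carries over to a predictor assembled from them. They do not name a main theorem. I take it to be their Theorem 51, on *manyright classification*, where an example may have several correct labels. It concerns the reduction that they single out as new and test experimentally, and it has their longest proof.

The other natural candidate is their Theorem 53, on cost sensitive classification. A later version with different weights is the headline result of [2]. All three bounds are proved here at full strength, using no outside result.

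### 1.2 Method

The proof of Theorem 51 in [1] maximizes the ratio of error caused to importance spent. It restricts the number of false positives, moves the number of false negatives to an endpoint, and compares three surviving patterns in two parameter regimes.

This optimization can be dropped. Let $R$ be the set of right labels and $S$ the set proposed by the classifiers. A random member of $S$ is wrong with probability $|S\setminus R|/|S|$. Add the number of false negatives to both the numerator and the denominator. The fraction does not decrease, and its numerator now counts all the binary mistakes. Its denominator exceeds $|R|$ whenever $S$ contains a wrong label. Every nonempty $S$ is thus handled at once.

### 1.3 Prior Work

The reductions and the bounds are due to [1, 2]. Only the proofs are offered as a contribution. The practice of bounding the loss on one example and then taking expectations is standard, and is followed in [1].

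Weighted one-against-all was also published in [3]. The survey [4] explains its advantage for one right label by comparing an isolated false positive with an isolated false negative. The simplest earlier argument I know for the general theorem is the optimization described above. The fraction inequality that replaces it is the elementary fact that precision is at least the Jaccard index. Both are standard multi-label measures [5].

For Theorem 53, the comparison of a winner with the cheapest label comes from [1]. There it is followed by a discussion of ties and the identification of an extremal cost vector. Here one sum over the winners replaces both steps.

In Section 3.3, the weights, the splitting by cost thresholds and the inequality $u\ge j/2$ are as I remember them from [2], where I recall the inequality being proved by cases. A more general factor-two bound for ranking by wins appears in [6]. The proof below instead totals the losses of a set of players, as in the easy direction of Landau's theorem [7].

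My account of [2, 3] rests on their abstracts and on memory. The step-by-step comparisons are with [1].

### 1.4 Layout

1. Section 2 fixes the learning problems and the meaning of the binary loss rate.
2. Section 3.1 proves the main theorem.
3. Sections 3.2 and 3.3, which the main theorem does not need, prove the cost sensitive bounds.

## 2 Basic Definitions

### 2.1 Supervised Learning

The labels are $1,\dots,\ell$, with $\ell\ge2$. Examples are drawn from an arbitrary distribution $D$, and a predictor sees only their features $x$. The loss of a randomized predictor is averaged over its random choices. The indicator of an event is written $I(\cdot)$.

**Definition 2.1** *(Manyright classification).* An example is a pair $(x,R)$, where $R$ is a set of $n\ge1$ right labels. Predicting $y$ has loss $I(y\notin R)$.

The number $n$ may vary from example to example. The condition $n\ge 1$ is implicit in [1], whose weights and bound divide by $n$.

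**Definition 2.2** *(Cost sensitive classification).* An example is a pair $(x,k)$, where $k\in[0,\infty)^\ell$ and $\min_y k_y=0$. Predicting $y$ has loss $k_y$. The total cost $C=\sum_y k_y$ is assumed to have finite mean.

In [1] the costs are scaled so that $E_D\,C=1$.

### 2.2 Reductions

Each reduction below trains a family of binary classifiers. An original example supplies each classifier with a target bit and a nonnegative importance. For a fixed example, let

- $T$ be the sum of the importances over all the classifiers;
- $M$ be the sum of the importances over the classifiers that miss their targets.

**Definition 2.3** *(Normalized loss rate).* The binary classifiers have loss rate at most $\epsilon$ if
$$E_D\,M\le\epsilon\,E_D\,T .$$

If each classifier separately has expected weighted loss at most $\epsilon$ times its expected importance, then summing gives this condition. The theorems therefore hold whether $\epsilon$ is the pooled loss rate or, as in Definition 24 of [1], the largest individual one.

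## 3 To Importance Weighted Classification

### 3.1 Manyright Classification

**The weighted one-against-all reduction.** There is one classifier $h_y$ for each label $y$, with target $I(y\in R)$. Targets 0 and 1 have the respective importances
$$i_0=\frac{\ell}{n+1},\qquad i_1=\max\left\{\frac{\ell}{n+1},\ \frac{\ell-n}{n}\right\}.$$
These are the weights of [1], since the first entry attains the maximum exactly when $\ell\le n^2+n$.

The prediction is a uniformly random member of $S=\{y:h_y(x)=1\}$. If $S$ is empty, it is a uniformly random label.

Write $c_{\ell n}$ for the mean importance on an example:
$$c_{\ell n}=\frac T\ell=\frac{n\,i_1+(\ell-n)\,i_0}{\ell}=
\begin{cases}\dfrac{\ell}{n+1}&\text{if }\ell\le n^2+n,\\[2ex]
\dfrac{\ell+1}{n+1}-\dfrac n\ell&\text{otherwise.}\end{cases}$$

| Loss bound | Time per example | Oracle calls |
|---|---|---|
| $\epsilon\,E_D\,c_{\ell n}$ | $O(\ell)$ | $\ell$, in parallel |

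**Theorem 3.1** *(Main theorem; Theorem 51 of [1]).* *For every $D$ and all binary classifiers with loss rate at most $\epsilon$, the weighted one-against-all predictor errs with probability at most*
$$\epsilon\,E_D\,c_{\ell n}\ \le\ \epsilon\,E_D\,\frac{\ell}{n}.$$

*Proof.* Fix an example, and let $P$ be the probability of a wrong prediction on it. The claim is that $P\le M/\ell$.

If $S$ is empty, then $P=(\ell-n)/\ell\le n\,i_1/\ell=M/\ell$.

Otherwise we may assume that $S$ contains a wrong label, since $P=0$ if it does not. Then $|S\cup R|\ge n+1$, and
$$P=\frac{|S\setminus R|}{|S|}
\ \le\ \frac{|S\setminus R|+|R\setminus S|}{|S\cup R|}
\ \le\ \frac{|S\setminus R|+|R\setminus S|}{n+1}
\ \le\ \frac M\ell .$$
The first inequality adds $|R\setminus S|$ to the numerator and denominator of a fraction that is at most 1. The last holds because each mistake has importance at least $\ell/(n+1)$.

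Taking expectations gives $E_D\,P\le\epsilon\,E_D\,T/\ell=\epsilon\,E_D\,c_{\ell n}$. Finally, $c_{\ell n}\le\ell/n$ because both importances are at most $\ell/n$. ∎

The constant $c_{\ell n}$ is exact for $1\le n<\ell$. If $D$ is concentrated on one example and $S$ consists of $R$ and one wrong label, the displayed chain is an equality throughout.

The proof also avoids a delicate step in [1], where multiple false positives are dismissed as inefficient. When false negatives are present, a second false positive can raise the ratio of error to importance. For example, with $\ell=6$, $n=4$ and two false negatives, it raises the ratio from $1/(9i_0)$ to $1/(8i_0)$. The chain above covers these patterns along with all the others.

### 3.2 The weighted all pairs reduction

For cost sensitive classification, there is one classifier for each pair $a<b$, with target $I(k_a\le k_b)$ and importance $C$. Regard its output as a game, won by $a$ if the output is 1 and by $b$ otherwise. A *winner* is a label with the fewest lost games. The prediction is a uniformly random winner.

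| Loss bound | Time per example | Oracle calls |
|---|---|---|
| $\frac\ell2\,\epsilon\,E_D\,C$ | $O(\ell^2)$ | $\binom\ell2$, in parallel |

**Theorem 3.2** *(Theorem 53 of [1]).* *For every $D$ and all binary classifiers with loss rate at most $\epsilon$, this predictor has expected cost at most $\frac\ell2\,\epsilon\,E_D\,C$.*

*Proof.* Fix an example on which $N$ classifiers err, so that $M=NC$. Since $T=\binom\ell2C$, it suffices to show that the set $W$ of winners has mean cost at most $NC/(\ell-1)$.

Let $z$ be the first label of cost zero. Every game lost by $z$ is a mistake. If $N=0$, then $W=\{z\}$ and we are done, so assume $N\ge1$. Suppose that each winner loses $d$ games and that $z$ loses $d+\delta$. Then $0\le\delta\le N$.

Take a winner $w\ne z$, and consider the labels other than $z$ that are strictly cheaper than $w$. At most $d$ of them beat $w$. At most $N-d-\delta$ of them lose to $w$, since each such game is a mistake not involving $z$. Hence at least $\ell-1-(N-\delta)$ labels cost $k_w$ or more, which gives
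$$(\ell-1)\,k_w\le C+(N-\delta)\,k_w .$$
Sum over these winners, using $k_z=0$ and $\sum_{w\in W}k_w\le C$:
$$(\ell-1)\sum_{w\in W}k_w
\ \le\ \bigl(|W\setminus\{z\}|+N-\delta\bigr)\,C
\ \le\ \bigl(|W|+N-1\bigr)\,C
\ \le\ |W|\,NC .$$
The middle inequality holds because either $z\in W$ or $\delta\ge1$. The last follows from $(|W|-1)(N-1)\ge0$. ∎

### 3.3 All pairs with refined weights

The reduction of [2] keeps these games and changes the importances. For $t\ge0$, let $A_t=\{y:k_y\le t\}$, which is nonempty. A pair of labels with costs $k_a\le k_b$ receives the importance
$$\int_{k_a}^{k_b}\frac{dt}{|A_t|}.$$

| Loss bound | Time per example | Oracle calls |
|---|---|---|
| $2\epsilon\,E_D\,C$ | $O(\ell^2)$ | $\binom\ell2$, in parallel |

**Theorem 3.3** *(The bound of [2]).* *With these importances, binary loss rate at most $\epsilon$ implies expected cost at most $2\epsilon\,E_D\,C$, however ties between winners are broken.*

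*Proof.* Fix an example and a winner $w$. The importance of a pair is the integral of $1/|A_t|$ over those $t$ for which $A_t$ contains exactly one member of the pair. Let $u_t$ count the games in which a label outside $A_t$ beats a label inside it. Then
$$T=\int_0^\infty(\ell-|A_t|)\,dt=C,\qquad M=\int_0^\infty\frac{u_t}{|A_t|}\,dt .$$

Fix $0\le t<k_w$, and write $j=|A_t|$ and $u=u_t$. Since $w\notin A_t$, it loses at least $j-u$ games. Since $w$ is a winner, so does every label. The members of $A_t$ lose exactly $\binom j2+u$ games in total, so
$$j(j-u)\le\binom j2+u,\qquad\text{that is,}\qquad u\ge\frac j2 .$$
Integrating over $0\le t<k_w$ gives $k_w\le2M$. Taking expectations completes the proof. ∎

## 4 Conclusion

The manyright bound uses two properties of the weights: each is at least $\ell/(n+1)$, and the right labels together carry at least $\ell-n$. The first pays for every nonempty set of proposed labels, and the second pays for the empty set. The threshold $\ell=n^2+n$ marks the point where the second requirement overtakes the first, so the error analysis need not treat the two regimes separately.
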